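\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Corr}{\mathrm{Corr}}

\title{Time--Signal Trade-off for the Stochastic Block Model\\ with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stochastic Block Model (SBM) with $n$ nodes and $K$ communities, polynomial-time recovery is believed to stop at the Kesten--Stigum (KS) threshold when $K\le\sqrt n$, and at a lower threshold when $K\ge\sqrt n$. Carpentier, Giraud and Verzelen supported the second prediction with a lower bound for low-degree polynomials that loses a large power of the degree. This leaves open the cost of recovery between these thresholds and the information-theoretic one.

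We describe this cost by a one-parameter family of thresholds. For $t\in[0,1]$, let $S_t=S_0^{1-t}S_1^t$, where $S_0$ is the information-theoretic signal-to-noise ratio and $S_1$ is the KS ratio.\\
1- If $S_t<1$, polynomials of degree up to order $n/K^{1+t}$ fail. This holds for every $K$ and every density, with no logarithmic loss.\\
2- If $S_t>1$, and $K^t$ and $n/K^{1+t}$ grow polynomially, the communities can be recovered in time $\exp(\widetilde O(n/K^{1+t}))$.\\
For example, with $n^\chi$ communities, constant average degree $d$ and second eigenvalue $\rho$, both results give the exponent $1-\chi\log(d)/\log(1/\rho)$ throughout the hard phase.
\end{abstract}

\section{Introduction}

Many networks contain groups of nodes that are more densely linked to each other than to the rest. The Stochastic Block Model (SBM) \cite{HLL} is the basic model for finding such groups. Each of $n$ nodes receives one of $K$ hidden labels, and two nodes are joined with probability $p$ if their labels agree and $q<p$ if they do not. The task is to recover the resulting communities from the graph.

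Two signal-to-noise ratios organise what is known. With $\lambda=p-q$ and mean edge probability $q_+=q+\lambda/K$, they are
\[
S_0=\frac{n\lambda^2}{(1-p)Kp}\qquad\text{and}\qquad S_1=\frac{n\lambda^2}{(1-p)K^2q_+}\le S_0 .
\]
In the \emph{sparse regime}, where $d=nq_+$ and $\rho=\lambda/(Kq_+)$ are fixed and $1\ll K\ll n$, they tend to $d\rho$ and $d\rho^2$. The first locates the information-theoretic threshold up to a logarithmic factor \cite{ChenXu}. In the sparse regime, recovery is impossible if $d\rho<1$ and possible in exponential time if $d\rho>14$ \cite{CMSW}. The second defines the Kesten--Stigum (KS) threshold $S_1=1$. For sparse graphs with fixed $K$, this threshold was predicted to be the limit of efficient recovery \cite{DKMZ}, and efficient algorithms reach it \cite{Mas,MNS,AS}.

Much of the evidence for hardness comes from low-degree polynomials (LDP) \cite{Hop,SchW}. One proves that no polynomial of degree $D$ in the adjacency matrix can tell whether two nodes share a community, and reads this as evidence against algorithms running in time $\exp(D/\mathrm{polylog}\,n)$. For $K\ll\sqrt n$, failure below the KS threshold was shown up to a power of $D$ by Luo and Gao \cite{LG}. The sharp constant was obtained by Sohn and Wein \cite{SW} for small $K$, and by Chin, Mossel, Sohn and Wein \cite{CMSW} for $K\le n^{1/2-\epsilon}$, with $D$ a small power of $n$.

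For $K=n^\chi$ with $\chi>1/2$, the KS threshold can be beaten in polynomial time, and \cite{CMSW} proposed the threshold $\lambda_c\asymp q^{1-\chi}$. Carpentier, Giraud and Verzelen \cite{CGV,CGV2} proved that, at every density, degree-$D$ polynomials fail when $\lambda\lesssim D^{-c}\lambda_c$, where $c$ is larger than $100$. They also showed that counting motifs succeeds a poly-logarithmic factor above $\lambda_c$ when $q\asymp n^{-\alpha}$ with $\alpha$ rational. Their paper is our starting point.

These results locate the boundary of the hard phase, but say little about its interior. In sparse PCA, the cost of the best known algorithms rises continuously as the signal decreases, in agreement with low-degree bounds \cite{DKWB}. For a single planted dense subgraph, Fu and Sohn \cite{FS} prove a lower bound up to degree of order $q/\lambda^2$ below the analogue of the KS threshold. Below the analogue of $\lambda_c$, they reach degree $n^{\delta}$ for some $\delta>0$. For the densest subgraph problem, Bhaskara, Charikar, Chlamt\'a\v{c}, Feige and Vijayaraghavan \cite{BCCFV} showed that subexponential time gains a polynomial factor. This suggests two questions about the SBM.
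\begin{enumerate}
\item[Q1:] For a given degree $D$, possibly a large power of $n$, below which signal do polynomials fail?
\item[Q2:] Above that signal, is recovery possible in time $\exp(\widetilde O(D))$?
\end{enumerate}

\subsection{Main contributions}

Both answers come from a geometric interpolation. For $t\in[0,1]$, define
\begin{equation}\label{eq:St}
S_t=S_0^{1-t}S_1^{t}=D_tw_t,\qquad\text{where}\quad D_t=\frac{n}{K^{1+t}}\quad\text{and}\quad w_t=\frac{\lambda^2}{(1-p)\,q_+^{t}\,p^{1-t}} .
\end{equation}
We show that the threshold for the budget $D_t$ is $S_t=1$, on both sides of $K=\sqrt n$.

\paragraph{Contribution 1: A lower bound at every degree.}
The following statement is made precise in Theorem~\ref{thm:lower}, Appendix~\ref{sec:lower}. It is non-asymptotic and covers all $0<q<p<1$.

\begin{theorem}[Informal]\label{thm:inf1}
Let $K=o(n)$. If $S_t<1$, then no polynomial of degree up to order $D_t$ estimates whether two nodes share a community significantly better than a constant.
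\end{theorem}

\paragraph{Contribution 2: Recovery within the matching time.}
The converse is Theorem~\ref{thm:upper}, Appendix~\ref{sec:upper}.

\begin{theorem}[Informal]\label{thm:inf2}
Let $K^t$ and $D_t$ be at least a small power of $n$. If $S_t>1$, then a constant fraction of the nodes can be correctly classified in time $\exp(D_t\log^{20}n)$. If moreover $S_0\gtrsim\log n$, then recovery is exact.
\end{theorem}

When $S_1<1<S_0$, the two theorems meet at $t^*=\log (S_0)/\log(S_0/S_1)$, that is, at the degree $n/K^{1+t^*}$. The next two corollaries, proved in Appendix~\ref{sec:cor}, make this explicit. The quantity $\Corr^2_{\le D}$ is defined in \eqref{eq:corr}. A bound $O(1/n)$ on it means that degree-$D$ polynomials fail.

\begin{corollary}[Polynomial densities]\label{cor:dense}
Fix $\chi\in(0,1)$, $\alpha\in[0,1)$ and $\delta$ with $\max(0,1-2\chi)<\delta<1-\chi$. Let $K\asymp n^\chi$ and $q\asymp n^{-\alpha}$ with $q\le1/2$, and set
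\[
\lambda_\delta=\begin{cases} q\,K^{\frac{\alpha-\delta}{1-\delta}}&\text{if }\delta\le\alpha,\\[2pt] \sqrt{q\,n^{-\delta}}&\text{if }\delta>\alpha.\end{cases}
\]
There are constants $c,C>0$ such that, for large $n$:
\begin{enumerate}
\item if $\lambda\le c\lambda_\delta$, then $\Corr^2_{\le n^\delta}=O(1/n)$;
\item if $C\lambda_\delta\le\lambda\le1/4$, then the communities can be recovered exactly, with probability at least $1-1/n$, in time $\exp(n^\delta\log^{20}n)$.
\end{enumerate}
\end{corollary}

For $\chi>1/2$ and $D=n^\delta$ with $\delta\le\alpha$, we have $\lambda_\delta\asymp D^{-\chi(1-\alpha)/(1-\delta)}\lambda_c$. The exponent $c>100$ of \cite{CGV} is thus replaced by an exponent smaller than one, which an algorithm attains. As $\delta$ runs through its range, $\lambda_\delta$ moves from $\lambda_c$ (from the KS threshold if $\chi<1/2$) down to the information-theoretic scale $S_0\asymp1$.

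In the sparse regime the exponent depends on the constants of the model, so the sharp value $1$ in both theorems is needed.

\begin{corollary}[Sparse regime]\label{cor:sparse}
Fix $\chi,\rho\in(0,1)$ and $d$ with $d\rho>1>d\rho^{\min(2,1/\chi)}$. Let $K\asymp n^\chi$ and
\[
\delta^*=1-\chi\,\frac{\log d}{\log(1/\rho)} .
\]
If $\delta<\delta^*$, then $\Corr^2_{\le n^\delta}=O(1/n)$. If $\delta>\delta^*$, then for large $n$ a constant fraction of the nodes can be correctly classified, with probability at least $1-1/n$, in time $\exp(n^\delta)$.
\end{corollary}

For $\chi>1/2$, the exponent $\delta^*$ tends to $0$ at the boundary $d\rho^{1/\chi}=1$ of the hard phase. For $\chi<1/2$ it tends to $1-2\chi>0$ at the KS threshold, although polynomial time suffices just above that threshold \cite{CMSW}. So the exponent jumps at the boundary exactly when $\chi<1/2$.

\paragraph{Open questions.}
Our algorithm is not a polynomial of the adjacency matrix, and its analysis needs $K$ to grow polynomially.

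\begin{question}
When $S_t>1$, does some polynomial of degree $\widetilde O(D_t)$ have non-trivial mean squared error?
\end{question}

\begin{question}
What is the trade-off in disassortative models $(p<q)$, such as planted colouring with many colours?
\end{question}

\subsection{Proof ideas and limitations}

The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$. Given $z$, the entries $(Y^*_{ij})_{i<j}$ of the adjacency matrix are independent Bernoulli variables with means $Q_{ij}$, where
\[
x_{ij}=\1\{z_i=z_j\}-1/K,\qquad M_{ij}=\lambda x_{ij},\qquad Q_{ij}=q_++M_{ij}\in\{q,p\}.
\]
The rest of this subsection is informal, and the proofs do not rely on it.

\subsubsection{Low-degree lower bound}

\paragraph{Where $S_t$ comes from.}
A key observation of \cite{CGV} is that the second moment of a monomial has two lower bounds: one from typical labels, and one from the event that all its nodes share a label. Hence a connected monomial with $e$ edges and $v$ nodes, once normalised, has squared correlation with $x_{12}$ at most about
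\[
\min\Big\{(\lambda^2/q_+)^eK^{-2(v-1)},\ (\lambda^2/p)^eK^{-(v-1)}\Big\}\le w_t^e\,K^{-(1+t)(v-1)} .
\]
Now sum the right-hand side over monomials. Subdividing an edge multiplies the total by $S_t$, and adding an independent cycle multiplies it by $O(Dw_t)$. The sum converges when $S_t<1$ and $Dw_t$ is small.

\paragraph{A certificate built layer by layer.}
Monomials are not orthogonal, so this sum is not by itself a bound. The almost orthonormal bases of \cite{CGGV,CGV} address this at the cost of a power of $D$. We use instead the duality method of \cite{SW}, with the centring at $q_+$ of \cite{CMSW}. It asks for a random variable of small norm that has the same correlation as $x_{12}$ with every polynomial of degree $D$.

Our main technical contribution is an explicit solution of this linear system. We expand along the connected component of nodes $1$ and $2$, and correct the resulting error by successive layers of edges. The labels of a layer are never averaged again in later layers. As a result, the number of terms attached to a graph is only exponential in its number of independent cycles. Factorial growth would lose a power of $D$. Two ingredients are adapted from the certificates of \cite{SW}: switching off the nodes of a component, and reweighting labels by the edge variances.

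\subsubsection{Recovery by growing guessed seeds}

We enumerate all choices of $\widetilde O(D_t)$ seeds, so we may suppose that they lie in one community. Consider a set with $N$ members of this community, forming a fraction $\pi$ of the set, and suppose $p\gg q$. Passing to its neighbourhood multiplies $N$ by about $S_0$ and $\pi$ by about $S_1/S_0$. The potential $N\pi^t$ is therefore multiplied by $S_t$. When $\pi$ becomes too small, we keep only the nodes that also have a neighbour in a new set of $h$ seeds. This multiplies the potential by about $hw_t$, which exceeds one when $h\ge D_t$.

These two moves are the backbone and hair steps of the caterpillar algorithm of \cite{BCCFV}, whose subexponential version also guesses sets of leaves. What we add is an analysis that reaches $S_t=1$ at every density, in the presence of $K-1$ competing communities. On trees, a related comparison of the growth rates $d\rho$ and $d$ appears in Lee's work on robust reconstruction \cite{Lee}. The branch $\delta>\alpha$ of Corollary~\ref{cor:dense} needs no growth and is the analogue of the trade-off in \cite{DKWB,FS}.

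\paragraph{Limitations.}
Theorem~\ref{thm:inf1} is an unconditional statement about polynomials. Reading it as a bound on running time relies on the low-degree heuristic, which has counterexamples in other models \cite{BHJK}. Our two theorems match in the sense of that heuristic. The algorithm takes the parameters as known, and we have not optimised the power of $\log n$.

\subsection{Organisation and notation}

Appendices~\ref{sec:lower} and~\ref{sec:upper} state the lower bound and the recovery guarantee. The lower bound is proved in Appendices~\ref{sec:cert}--\ref{sec:layer}. Appendix~\ref{sec:growth} analyses the growth of the seeds, and Appendix~\ref{sec:cor} derives the corollaries.

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\widetilde O$ hides powers of $\log n$. An \emph{edge set} $E$ is a set of unordered pairs of distinct nodes, viewed as a graph on the set $V(E)$ of their endpoints. For an array $(a_e)$ we write $a^E=\prod_{e\in E}a_e$, and for $W\subset[n]$ we write $z_W=(z_i)_{i\in W}$.

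\appendix

\section{Low-degree lower bound}\label{sec:lower}

\subsection{Setting}

\paragraph{Community recovery.}
The communities are $\cC_k=\{i:z_i=k\}$, $k\in[K]$. The error $\mathrm{err}(\widehat\cC)$ of a partition $\widehat\cC$ into $K$ classes is the fraction of misclassified nodes, minimised over relabellings of the classes.

\paragraph{Estimation by polynomials.}
Write $x=x_{12}$. With the normalisation of \cite{CGV}, set
\begin{equation}\label{eq:corr}
\Corr^2_{\le D}=\sup_{\deg f\le D}\frac{\bbE[xf(Y^*)]^2}{\bbE[f(Y^*)^2]} .
\end{equation}
The smallest mean squared error of a degree-$D$ estimator of $x$ is $\bbE[x^2]-\Corr^2_{\le D}$, and $\bbE[x^2]\asymp1/K$. So polynomials fail when $\Corr^2_{\le D}=o(1/K)$.

\subsection{Statement}

\begin{theorem}\label{thm:lower}
There are numerical constants $c,C>0$ with the following property. Let $n,K\ge2$, $0<q<p<1$, $\epsilon\in(0,1)$, $t\in[0,1]$ and $D\ge1$. If
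\[
S_t\le1-\epsilon\qquad\text{and}\qquad D\le c\,\epsilon^6\,\frac{D_t}{S_t},
\]
then
\[
\Corr^2_{\le D}\le\frac{C\,S_t}{\epsilon^2\,n}.
\]
\end{theorem}

\paragraph{Remarks.}
\begin{itemize}
\item The condition on $D$ reads $Dw_t\le c\epsilon^6$. It holds whenever $D\le c\epsilon^6n/K^{1+t}$.
\item With $t=1$, polynomials fail below the exact KS threshold up to degree of order $n/K^2$.
\end{itemize}

\section{Community recovery above the threshold $S_t=1$}\label{sec:upper}

Fix $\epsilon\in(0,1)$. In this appendix and in Appendix~\ref{sec:growth}, we assume that $t\in[0,1]$ satisfies
\begin{equation}\label{eq:ass}
S_t\ge1+\epsilon,\qquad K^t\ge n^\epsilon,\qquad D_t\ge n^\epsilon,\qquad 0<q<p\le1-\epsilon,
\end{equation}
and that $n$ is large enough in terms of $\epsilon$. Positive constants $c_\epsilon,C_\epsilon$ depend only on $\epsilon$ and may change between lines. We set
\[
L=\log n,\qquad s=n/K,\qquad\eta=\epsilon^2/200,\qquad h=\lceil D_tL^{15}\rceil,\qquad s_0=\lceil c_0s\rceil,
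\]
where $c_0=c_0(\epsilon)$ comes from Proposition~\ref{prop:list}. Note that $t\ge\epsilon$ and $s=K^tD_t\ge n^\epsilon D_t$.

Split $[n]$ into fixed sets $V_1,V_2,V_3$ with $|V_2|=|V_3|=\lceil\eta n\rceil$. By Chernoff's bound, with probability at least $1-n^{-10}$, every community $\cC$ satisfies
\begin{equation}\label{eq:sizes}
(1-4\eta)s\le|\cC\cap V_1|\le(1-\eta)s,\qquad|\cC\cap V_2|\ge\eta s/2,\qquad|\cC\cap V_3|\ge\eta s/2 .
\end{equation}

\paragraph{Listing candidates.}
A \emph{plan} consists of
\begin{itemize}
\item a set $A_0\subset V_1$ of at most $hL^3$ nodes;
\item a number of steps $0\le j\le L^2$ and, for each step, a list of at most $L$ subsets of $V_1$ of size $h$, called \emph{hairs};
\item a threshold $J\in[n]$.
\end{itemize}
At step $i$, a node of $V_1$ is \emph{unused} if it lies neither in $A_0\cup\dots\cup A_{i-1}$ nor in a hair of steps $1,\dots,i$. We let $A_i$ be the set of unused nodes that have a neighbour in $A_{i-1}$ and a neighbour in each hair of step $i$. At the end, a node of $V_2$ \emph{passes} if it has at least $J$ neighbours in $A_j$. If at least $s_0$ nodes pass, the first $s_0$ of them form a \emph{candidate}.

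A plan is described by $O(hL^3)$ integers of size at most $n$. So there are $\exp(O(D_tL^{19}))$ plans, and we run them all. The following result is proved in Appendix~\ref{sec:growth}.

\begin{proposition}\label{prop:list}
There is $c_0=c_0(\epsilon)>0$ such that, under \eqref{eq:ass} and given any labels satisfying \eqref{eq:sizes}, with probability at least $1-n^{-2}$ every community contains a candidate.
\end{proposition}

\paragraph{From candidates to communities.}
The list does not depend on the edges inside $V_2$, which can therefore be used to sort it.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:ass} and for $n$ large enough in terms of $\epsilon$, there is an algorithm running in time $\exp(D_t\log^{20}n)$ whose output satisfies $\mathrm{err}(\widehat\cC)\le1-c_\epsilon$ with probability at least $1-1/n$. If also $S_0\ge C_\epsilon\log n$, the same holds with $\mathrm{err}(\widehat\cC)=0$.
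\end{theorem}

\begin{proof}
Condition on labels satisfying \eqref{eq:sizes}, and suppose that every community contains a candidate. For candidates $B,B'$, compute
\[
\sigma(B,B')=\frac1{\lambda s_0^2}\sum_{(i,j)\in B\times B',\ i\ne j}(Y^*_{ij}-q).
\]
Let $a_B=(|B\cap\cC_k|/s_0)_{k\in[K]}$. Given the list, the mean of $\sigma(B,B')$ is within $1/s_0$ of $\langle a_B,a_{B'}\rangle$. Each edge variable occurs at most twice in the sum. By Bernstein's inequality, a deviation of $1/L$ from the mean has probability at most
\[
2\exp\Big(-\frac{\lambda^2s_0^2}{6pL^2}\Big)\le2\exp(-c_\epsilon s/L^2),
\]
because $s\lambda^2/p=(1-p)S_0\ge\epsilon$. Since $s\ge n^\epsilon D_t$, we can take a union bound over all pairs of candidates. With probability at least $1-n^{-10}$, they all satisfy $|\sigma(B,B')-\langle a_B,a_{B'}\rangle|\le2/L$.

Keep the candidates with $\sigma(B,B)\ge1-2/L$. Every candidate contained in a community is kept, and every kept candidate has $\max_ka_B(k)\ge\|a_B\|_2^2\ge1-4/L$. Two kept candidates have the same dominant community if and only if $\sigma(B,B')>1/2$. Choosing one candidate in each class gives, up to relabelling, sets $B_1,\dots,B_K$ with $|B_k\setminus\cC_k|\le4s_0/L$.

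Assign each node of $\bigcup_kB_k$ to the first set that contains it, and the other nodes arbitrarily. A node of $B_k\cap\cC_k$ is misclassified only if it lies in some $B_l\setminus\cC_l$. So at least $Ks_0(1-8/L)\ge c_0n/2$ nodes are correct.

Now let $S_0\ge C_\epsilon\log n$. Assign each node of $V_3$ to the set $B_k$ in which it has the most neighbours. These edges have not been used. The mean count is at least $s_0(p-4\lambda/L)$ for the correct $k$, and at most $s_0(q+4\lambda/L)$ for the others. A deviation of $s_0\lambda/3$ has probability at most $2\exp(-c_\epsilon S_0)\le n^{-10}$, so $V_3$ is classified exactly with probability at least $1-n^{-8}$. Finally, classify $V_1\cup V_2$ in the same way, using the first $\lfloor\eta s/2\rfloor$ nodes of each class of $V_3$. When $V_3$ is classified exactly, these sets depend only on $z$, so the same bound applies.

The running time is polynomial in $n$ and in the number of plans.
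\end{proof}

\section{Construction of the certificate and preliminary results}\label{sec:cert}

\subsection{Duality}

The next lemma is the duality argument of \cite{SW}, in the form that we need.

\begin{lemma}\label{lem:dual}
Let $r\in\mathbb R$, and let $(g_F)_{|F|\le D}$ be functions of $z$, indexed by edge sets, such that
\begin{equation}\label{eq:system}
\bbE\big[x\,(Q-r)^E\big]=\sum_{F\subset E}\bbE\big[g_F\,(Q-r)^{E\setminus F}\big]\qquad\text{whenever }|E|\le D.
\end{equation}
Then $\Corr^2_{\le D}\le\sum_{|F|\le D}(1-p)^{-|F|}\,\bbE[g_F^2/Q^F]$.
\end{lemma}

\begin{proof}
Let $\xi_e=(Y^*_e-Q_e)/(Q_e(1-Q_e))$ and $u=\sum_Fg_F\xi^F$. By conditional independence of the edges,
\[
\bbE[\xi^F(Y^*-r)^E\mid z]=\1\{F\subset E\}(Q-r)^{E\setminus F},\qquad
\bbE[\xi^F\xi^{F'}\mid z]=\frac{\1\{F=F'\}}{Q^F(1-Q)^F}.
\]
The monomials $(Y^*-r)^E$ with $|E|\le D$ span the polynomials of degree at most $D$. So \eqref{eq:system} gives $\bbE[xf]=\bbE[uf]$ for all such polynomials $f$. The Cauchy--Schwarz inequality yields $\Corr^2_{\le D}\le\bbE[u^2]$, and the second identity bounds $\bbE[u^2]$.
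\end{proof}

\subsection{Pieces and histories}

We now solve \eqref{eq:system} for $r=q_+$, in which case $Q-r=M$.

\paragraph{Pieces.}
Let $W\subset[n]$. Declare two edges of $E$ related if they share an endpoint outside $W$. The classes of the equivalence relation this generates are the \emph{$W$-pieces} of $E$, also known as bridges. Let $\#_W(E)$ be their number. Distinct pieces share no node outside $W$, so $\bbE[M^E\mid z_W]$ factorises over them. For $U$ disjoint from $W$, define
\[
T_{W,U}(E)=\1\{V(E)\cap U=\emptyset\}\;\bbE[M^E\mid z_W].
\]
This is the moment obtained when the labels of $W$ are fixed and the nodes of $U$ are switched off. The next identity switches them back on.

\begin{lemma}\label{lem:ie}
With $W^+=W\cup U$, we have, for every value of $z_{W^+}$,
\[
T_{W,U}(E)=\sum_G(-1)^{\#_{W^+}(G)}\;\bbE[M^G\mid z_{W^+}]\;T_{W^+,\,V(G)\setminus W^+}(E\setminus G),
\]
where the sum is over the sets $G\subset E$, the empty set included, all of whose $W^+$-pieces meet $U$.
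\end{lemma}

\begin{proof}
The indicator in the last factor equals one exactly when $G$ is a union of $W^+$-pieces of $E$. In that case the two conditional expectations multiply to $\bbE[M^E\mid z_{W^+}]$. The remaining sum of signs runs over all subfamilies of the pieces of $E$ that meet $U$, so it equals $\1\{V(E)\cap U=\emptyset\}$. When $V(E)\cap U=\emptyset$, conditioning on $z_{W^+}$ or on $z_W$ gives the same result.
\end{proof}

\paragraph{Histories.}
Let $\bG=(G_1,\dots,G_k)$, $k\ge1$, be a sequence of disjoint non-empty edge sets, called \emph{layers}, with union $F(\bG)$. Put $W_0=\emptyset$, $W_j=V(G_1\cup\dots\cup G_j)$ and $U_j=W_j\setminus W_{j-1}$. We call $\bG$ a \emph{history} if
\begin{itemize}
\item $G_1$ is connected and contains the nodes $1$ and $2$;
\item for $j\ge2$, every $W_{j-1}$-piece of $G_j$ meets $U_{j-1}$.
\end{itemize}
For a history, define
\begin{gather*}
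m_1=\bbE[xM^{G_1}],\qquad m_j=(-1)^{\#_{W_{j-1}}(G_j)}\,\bbE[M^{G_j}\mid z_{W_{j-1}}]\quad(j\ge2),\\
Z_j=\bbE[Q^{G_j}\mid z_{W_{j-1}}],\qquad\nu_j=\frac{Q^{G_j}}{Z_j},\qquad g_\bG=\prod_{j=1}^km_j\nu_j .
\end{gather*}
Here $m_j$ and $Z_j$ are functions of $z_{W_{j-1}}$, while $\nu_j$ is a function of $z_{W_j}$ with $\bbE[\nu_j\mid z_{W_{j-1}}]=1$.

\begin{proposition}\label{prop:cert}
The functions $g_F=\sum_{\bG:F(\bG)=F}g_\bG$ satisfy \eqref{eq:system} with $r=q_+$.
\end{proposition}

\begin{proof}
Fix $E$, and consider only histories with $F(\bG)\subset E$. For such a history, of length $k$, set
\[
I(\bG)=\bbE\Big[\Big(\prod_{j<k}m_j\nu_j\Big)\,m_k\;T_{W_{k-1},U_k}\big(E\setminus F(\bG)\big)\Big].
\]
Suppose that $1$ and $2$ are not connected in $E$. Apply a uniform cyclic shift to the labels in the component of node $1$. This preserves the law of $z$ and the value of $M^E$, and it averages $x$ to zero, so $\bbE[xM^E]=0$. If instead $1$ and $2$ lie in a component $G_1$ of $E$, then $\bbE[xM^E]=\bbE[xM^{G_1}]\,\bbE[M^{E\setminus G_1}]$. In both cases,
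\[
\bbE[xM^E]=\sum_{\bG\text{ of length }1}I(\bG).
\]
The integrand of $I(\bG)$ is a function of $z_{W_{k-1}}$, so we may multiply it by $\nu_k$. Thus $I(\bG)=\bbE[g_\bG\,T_{W_{k-1},U_k}(E\setminus F(\bG))]$. We now apply Lemma~\ref{lem:ie} and separate the term $G=\emptyset$. Since $g_\bG$ is a function of $z_{W_k}$, we get
\[
I(\bG)=\bbE\big[g_\bG M^{E\setminus F(\bG)}\big]+\sum_{\bG'}I(\bG'),
\]
where $\bG'$ runs over the histories that extend $\bG$ by one layer. Histories have length at most $|E|$, so iterating gives $\bbE[xM^E]=\sum_\bG\bbE[g_\bG M^{E\setminus F(\bG)}]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Recall that $\rho=\lambda/(Kq_+)\in(0,1)$, and put $\kappa=1/(1-\rho)$.

An edge set $G$ is \emph{$W$-admissible} if each of its connected components meets $W$ and each node of $V(G)\setminus W$ has degree at least two. Its \emph{junctions} are the nodes of $V(G)$ that lie in $W$ or have degree at least three. Cutting $G$ at the junctions splits it into \emph{threads}. These are paths between two junctions, possibly equal, with no junction inside. Let $\tau_W(G)$ be the number of threads. Then $2\tau_W(G)$ is the sum of the degrees of the junctions.

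The following bound on one layer is proved in Appendix~\ref{sec:layer}.

\begin{proposition}\label{prop:layer}
Let $G$ be $W$-admissible, and set
\[
\Delta=(4\kappa)^{\tau_W(G)}\big((1-p)w_t\big)^{|G|}K^{-(1+t)|V(G)\setminus W|}.
\]
Then $\bbE[M^G\mid z_W]^2/\bbE[Q^G\mid z_W]\le\Delta$ for every $z_W$. If $W=\{1,2\}$, then also $\bbE[xM^G]^2/\bbE[Q^G]\le4K^{-(1+t)}\Delta$.
\end{proposition}

Let $\cF$ be the family of connected $\{1,2\}$-admissible edge sets that contain the nodes $1$ and $2$ and have at most $D$ edges. Write $\tau(F)=\tau_{\{1,2\}}(F)$ and, for $a\ge1$,
\[
\Sigma_t(a)=\sum_{F\in\cF}a^{\tau(F)}\,w_t^{|F|}\,K^{-(1+t)(|V(F)|-1)} .
\]

\medskip\noindent\textbf{Step 1: The norm of one history.}
Let $\bG$ be a history with $g_\bG\not\equiv0$, and suppose that $F=F(\bG)$ has at most $D$ edges. Averaging $M_{il}$ over $z_i$ gives zero. Hence every node of $U_j\setminus\{1,2\}$ has degree at least two in $G_j$, as otherwise $m_j=0$. It follows that $G_1$ is $\{1,2\}$-admissible, that $G_j$ is $W_{j-1}$-admissible for $j\ge2$, and that $F\in\cF$.

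Every junction of a layer is a junction of $F$. Indeed, a node of $V(G_j)\cap W_{j-1}$ other than $1$ and $2$ has two edges in an earlier layer and at least one in $G_j$. Summing degrees, the layers have at most $\tau(F)$ threads in total. We have $g_\bG^2/Q^F=\prod_j(m_j^2/Z_j)\nu_j$ and $\bbE[\prod_j\nu_j]=1$. So Proposition~\ref{prop:layer} gives
\begin{equation}\label{eq:onehist}
(1-p)^{-|F|}\,\bbE[g_\bG^2/Q^F]\le4(4\kappa)^{\tau(F)}w_t^{|F|}K^{-(1+t)(|V(F)|-1)} .
\end{equation}

\medskip\noindent\textbf{Step 2: The number of histories.}
We show that at most $4^{\tau(F)}$ histories with $g_\bG\not\equiv0$ have union $F$. For an edge $e\in G_j$ and an endpoint $i$ of $e$, \emph{mark} the pair $(i,e)$ if $i\in W_{j-1}$. By Step~1, marks occur only at junctions of $F$. So there are at most $2^{2\tau(F)}$ markings, and it suffices to recover $\bG$ from its marking.

Relate two edges of $F$ if they share an endpoint at which both are unmarked, and call the resulting classes \emph{cells}. The edges unmarked at a node $i\in U_j$ are exactly the edges of $G_j$ at $i$. So the cells are $G_1$ and the $W_{j-1}$-pieces of $G_j$ for $j\ge2$. The layer $G_1$ is the only cell without a mark. Suppose that $G_1,\dots,G_{j-1}$ are known. A cell of $G_j$ has all its marks at nodes of $W_{j-1}$. A cell of a later layer $G_l$ has a mark at a node of $U_{l-1}$, which lies outside $W_{j-1}$. This identifies $G_j$ and proves the claim.

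We combine this count with \eqref{eq:onehist} and the triangle inequality. Lemma~\ref{lem:dual} and Proposition~\ref{prop:cert} then give
\begin{equation}\label{eq:first}
\Corr^2_{\le D}\le4\,\Sigma_t(64\kappa).
\end{equation}

\medskip\noindent\textbf{Step 3: Summing over graphs.}
We claim that
\begin{equation}\label{eq:sum}
S_t\le1-\epsilon\quad\text{and}\quad24e^4(a/\epsilon)^3Dw_t\le1\qquad\Longrightarrow\qquad\Sigma_t(a)\le\frac{4e^4aS_t}{\epsilon n}.
\end{equation}
Consider the graphs $F\in\cF$ with $\tau$ threads and $b$ junctions other than $1$ and $2$. Connectedness gives $k:=\tau-b-1\ge0$. Counting degrees gives $2\tau\ge3b+2$. Hence $b\le2k$, $\tau\le3k+1$, and $b+2\le\tau+1\le2D$.

There are at most $n^b/b!$ choices for the junctions. A thread of length $\ell$ is specified by its two ends and its $\ell-1$ inner nodes. Including the factors $K^{-(1+t)}$ of the inner nodes, the total weight of all choices for one thread is at most
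\[
a(b+2)^2\sum_{\ell\ge1}D_t^{\ell-1}w_t^\ell\le a(b+2)^2w_t/\epsilon .
\]
Each $F$ arises from at least $\tau!$ ordered lists of threads. Using $D_tw_t\le1$ and $K^{-(1+t)}w_t=S_t/n$, these graphs contribute at most
\[
K^{-(1+t)}\frac{D_t^b}{b!}\,\frac{(b+2)^{2\tau}}{\tau!}\Big(\frac{aw_t}\epsilon\Big)^\tau\le\frac{S_t}n\Big(\frac a\epsilon\Big)^{3k+1}w_t^k\,\frac{(b+2)^{2\tau}}{b!\,\tau!}.
\]
Since $2\tau=\tau+b+(k+1)$ and $y^l/l!\le e^y$, the last fraction is at most
\[
e^{2b+4}(b+2)^{k+1}\le e^{4k+4}(2k+2)(2D)^k .
\]
For each $k$ there are at most $2k+1$ values of $b$, and $(2k+1)(2k+2)\le2\cdot6^k$. Therefore
\[
\Sigma_t(a)\le\frac{2e^4aS_t}{\epsilon n}\sum_{k\ge0}\big(12e^4(a/\epsilon)^3Dw_t\big)^k,
\]
which proves \eqref{eq:sum}.

If $\rho\le1-\epsilon/4$, then $64\kappa\le256/\epsilon$, and the theorem follows from \eqref{eq:first} and \eqref{eq:sum}.

\medskip\noindent\textbf{Step 4: The case $\rho>1-\epsilon/4$.}
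Here $\kappa$ may be large, and we use a simpler certificate with $r=q$. Let $X_{ij}=\1\{z_i=z_j\}$, so that $Q-q=\lambda X$. Let $\phi(E)$ be the indicator that $1$ and $2$ are connected in $E$. By M\"obius inversion, write $\phi(E)=\sum_{F\subset E}c_F$. We have $\bbE[xX^E]=(1-1/K)\phi(E)\bbE[X^E]$, so the functions
\[
g_F=(1-1/K)\,c_F\,\lambda^{|F|}X^F
\]
satisfy \eqref{eq:system}.

If an edge of $F$ lies on no path from $1$ to $2$ in $F$, then the restriction of $\phi$ to subsets of $F$ does not depend on that edge, and $c_F=0$. Also $c_\emptyset=0$. So only the sets $F\in\cF$ contribute. For such $F$, the restriction of $\phi$ is a Boolean function of the $\tau(F)$ indicators that a thread is entirely present. Its top multilinear coefficient is $c_F$, so $|c_F|\le2^{\tau(F)}$. As $\bbE[X^F/Q^F]=p^{-|F|}K^{1-|V(F)|}$, Lemma~\ref{lem:dual} gives $\Corr^2_{\le D}\le\Sigma_0(4)$.

Finally, $w_0\le w_t$, and $p\ge\lambda$ gives $S_0=S_t(Kq_+/p)^t\le S_t/\rho\le1-\epsilon/2$. We conclude by applying \eqref{eq:sum} with $(t,\epsilon,a)$ replaced by $(0,\epsilon/2,4)$, since $S_0\le2S_t$. \qed

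\section{Proof of Proposition~\ref{prop:layer}}\label{sec:layer}

Write $\tau=\tau_W(G)$ and $v=|V(G)\setminus W|$, and let $b$ be the number of junctions outside $W$. The threads have $v-b$ inner nodes in total. Set $m=\bbE[M^G\mid z_W]$ and $Z=\bbE[Q^G\mid z_W]$.

\paragraph{Averaging along the threads.}
Given the labels of the junctions, distinct threads are independent. The matrix $(\1\{k=l\}-1/K)_{k,l\in[K]}$ is a projection with zero row sums. So, for a thread of length $\ell$ with ends $i,j$, the products of $M$ and of $Q$ along the thread have conditional means
\[
\widetilde M=\lambda_\ell\,x_{ij}\qquad\text{and}\qquad\widetilde Q=q_+^\ell+\lambda_\ell\,x_{ij},\qquad\text{where }\lambda_\ell=\lambda^\ell K^{1-\ell}.
\]
This includes the case $i=j$, with $x_{ii}=1-1/K$. The variable $\widetilde Q$ equals $p_\ell=q_+^\ell(1+(K-1)\rho^\ell)$ if $z_i=z_j$, and $q_\ell=q_+^\ell(1-\rho^\ell)$ otherwise. We have
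\begin{equation}\label{eq:pl}
\widetilde Q\ge q_+^\ell/\kappa\qquad\text{and}\qquad p^\ell K^{1-\ell}\le p_\ell\le\kappa Kq_\ell .
\end{equation}
The lower bound on $p_\ell$ comes from the event that all inner labels equal $z_i$.

View the threads as the edges of a multigraph on the junctions. Each component meets $W$, so there is a spanning forest rooted in $W$ with $b$ edges. In particular $b\le\tau$. Bound $|x_{ij}|$ by $1$ off the forest, and average the labels from the leaves to the roots. Since $|x_{ij}|$ has mean at most $2/K$ given $z_j$, we obtain
\begin{equation}\label{eq:forest}
\bbE\Big[\prod_{\text{threads}}|x_{ij}|\ \Big|\ z_W\Big]\le(2/K)^b .
\end{equation}

\paragraph{First bound.}
By \eqref{eq:pl} and \eqref{eq:forest}, we have $|m|\le2^b\lambda^{|G|}K^{-v}$ and $Z\ge\kappa^{-\tau}q_+^{|G|}$. Hence
\[
m^2/Z\le\Delta_1:=(4\kappa)^\tau(\lambda^2/q_+)^{|G|}K^{-2v}.
\]
If $W=\{1,2\}$, the same two estimates and $\bbE|x|\le2/K$ give $\bbE[xm]^2/\bbE[Z]\le4K^{-2}\Delta_1$.

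\paragraph{Second bound.}
Checking the cases $z_i=z_j$ and $z_i\ne z_j$ with \eqref{eq:pl}, we find
\[
\widetilde M^2/\widetilde Q\le\kappa\,(\lambda_\ell^2/p_\ell)\,|x_{ij}|\le\kappa\,(\lambda^2/p)^\ell K^{1-\ell}\,|x_{ij}| .
\]
The Cauchy--Schwarz inequality and \eqref{eq:forest} then give
\[
m^2/Z\le\bbE\Big[\prod_{\text{threads}}\widetilde M^2/\widetilde Q\ \Big|\ z_W\Big]\le\Delta_0:=(4\kappa)^\tau(\lambda^2/p)^{|G|}K^{-v}.
\]
If $W=\{1,2\}$, the same inequality gives $\bbE[xm]^2/\bbE[Z]\le\bbE[x^2m^2/Z]\le K^{-1}\Delta_0$.

\paragraph{Conclusion.}
Both claims follow by taking the geometric mean of the two bounds, because $\Delta=\Delta_0^{1-t}\Delta_1^t$. \qed

\section{Growing the seeds: proof of Proposition~\ref{prop:list}}\label{sec:growth}

Fix labels satisfying \eqref{eq:sizes} and a community $\cC$, whose nodes we call \emph{members}. All plans are run, so we may construct one adaptively and with knowledge of the labels. We show that, with probability at least $1-n^{-3}$, at least $c_\epsilon s$ members of $V_2$ pass and no other node does. A union bound over the communities then proves the proposition.

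\subsection{When no growth is needed}

Suppose that $h\lambda^2/p\ge1/L$. Let $A_0$ consist of $N=\lfloor hL^3\rfloor$ members, take no step, and set $J=\lceil N(q+\lambda/2)\rceil$. By Bernstein's inequality, a given member fails, or a given non-member passes, with probability at most $\exp(-N\lambda^2/(10p))\le n^{-10}$. This settles the case.

From now on, assume that $h\lambda^2/p<1/L$. Put
\[
R=p/q_+\le K,\qquad\theta=sp,\qquad d=nq_+=\theta K/R .
\]
Since $S_t=D_tR^t\lambda^2/(p(1-p))\ge1$, we have $R^t\ge\epsilon hL/D_t\ge L^{15}$. Thus $q\le p/R=o(p)$, which gives $hp\le2h\lambda^2/p\le2/L$. Also $\theta(R/K)^t=D_tpR^t\ge(1-p)S_t$. In summary,
\begin{equation}\label{eq:facts}
R\ge L^{15},\qquad hp\le2/L,\qquad\theta\ge\theta(R/K)^t\ge1+\epsilon/2,\qquad hpR^t\ge L^{15}.
\end{equation}

\subsection{One step}

A set $A\subset V_1$ with $N$ members is \emph{$(\pi,\omega)$-good} if
\[
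|A|\le N/\pi\qquad\text{and}\qquad|A\cap\cC'|\le N/(K\pi)+\omega N\quad\text{for every community }\cC'\ne\cC .
\]
For a non-member whose edges to $A$ have not been examined, the expected number of neighbours in $A$ is then at most
\begin{equation}\label{eq:noise}
\frac{qN}\pi+\lambda\Big(\frac N{K\pi}+\omega N\Big)\le pN\Big(\frac1{R\pi}+\omega\Big).
\end{equation}

Consider a step from a $(\pi,\omega)$-good set $A$ with $N\ge h$. As hairs we take $k\ge0$ disjoint sets of $h$ previously unused members. Suppose that at least $(1-6\eta)s$ members remain unused. Let $A'$ be the new set and $N'$ its number of members.

The step examines the pairs that join an unused node to $A$ or to a hair. None of these was examined before, so, given the past, unused nodes enter $A'$ independently. A member enters with probability at least $(1-e^{-pN})(hp/2)^k$. A non-member enters with probability at most $(hq)^k\le(hp/R)^k$ times its expected number of neighbours in $A$. By \eqref{eq:sizes}, each node of $A$ has at most $(1-\eta)d$ unused neighbours in expectation.

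A sum of independent Bernoulli variables with mean $y$ lies within $\eta y+L^2$ of $y$ with probability at least $1-n^{-10}$. So, with probability at least $1-n^{-8}$,
\begin{align}
N'&\ge(1-7\eta)\,s\,(1-e^{-pN})(hp/2)^k-L^2,\label{eq:a}\\
|A'|&\le d|A|\ \text{ if }k=0,\qquad|A'\setminus\cC|\le(hp/R)^kd|A|+L^2\ \text{ if }k\ge1,\label{eq:b}\\
|A'\cap\cC'|&\le(hp/R)^k\Big(\frac{dN}{K\pi}+\theta\omega N\Big)+L^2\quad\text{for all }\cC'\ne\cC.\label{eq:c}
\end{align}
We will take at most $L^2$ steps, and we work on the event that these bounds hold at each of them.

\subsection{Choice of the plan}

Let $\gamma=1-8\eta$ and $\mu_*=\min(\eta^2\theta,L^2)$. Start from a set $A_0$ of $h$ members, with $\pi_0=1$ and $\omega_0=0$. Write $N_i=|A_i\cap\cC|$, and stop at the first $j$ with $pN_j\ge\mu_*$. By \eqref{eq:facts}, $j\ge1$.

We show by induction that, except possibly after the last step, $A_i$ is $(\pi_i,\omega_i)$-good with
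\begin{equation}\label{eq:inv}
L^4/R\le\pi_i\le1,\qquad N_i\pi_i^t\ge h(1+\epsilon/4)^i,\qquad\omega_i\le i\gamma^{-i}L^2/h .
\end{equation}
The second inequality implies $N_i\ge h$ and $i\le5L/\epsilon$. By the choice of $\eta$, this gives $\gamma^{-i}\le n^{\epsilon/4}$, and so $\omega_i\le L^4n^{-3\epsilon/4}$.

The step from $A_i$ uses no hair if $\gamma\pi_iR^2/K\ge L^4$, and uses hairs otherwise.

\paragraph{Enough members remain.}
The hairs contain at most $hL^3=o(s)$ nodes in total. Before stopping, we have $N_i<s\mu_*/\theta$. If $\theta\ge L^5$, these numbers sum to $o(s)$.

Suppose that $\theta<L^5$. From \eqref{eq:inv} and $N_i\le s$, we get $(K\pi_i)^t\ge L^{15}(1+\epsilon/4)^i$. From \eqref{eq:facts}, we get $(R/K)^{2t}\ge L^{-10}$. As $t\le1$, it follows that
\begin{equation}\label{eq:nohair}
\pi_iR^2/K\ge L^5(1+\epsilon/4)^i .
\end{equation}
So no hair is ever used. By Case~1 below, the numbers $N_i$ then grow by a factor of at least $\gamma\theta\ge1+\epsilon/4$ per step. Their sum before stopping is at most $(1+4/\epsilon)\eta^2s\le\eta s$.

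In both situations, at least $(1-6\eta)s$ members remain unused. We turn to the induction step and drop the index $i$. Note that $pN<L^2$.

\medskip\noindent\underline{Case 1: no hair, and $pN\le\eta$.}
By \eqref{eq:a}, $N'\ge\gamma\theta N$. By \eqref{eq:b} and \eqref{eq:c}, the set $A'$ is $(\pi',\omega')$-good with
\begin{equation}\label{eq:plain}
\pi'=\gamma\pi R/K,\qquad\omega'=\omega/\gamma+L^2/h .
\end{equation}
We have $R\pi'\ge L^4$ by the rule for choosing the step. The potential $N\pi^t$ is multiplied by at least $\gamma^2\theta(R/K)^t\ge1+\epsilon/4$. So \eqref{eq:inv} is preserved.

\medskip\noindent\underline{Case 2: no hair, and $pN>\eta$.}
By \eqref{eq:a}, $N'\ge\eta s/2$. Hence $pN'\ge\mu_*$ and this step is the last. With $\gamma'=\eta/(2L^2)$ we have $N'\ge\gamma'\theta N$. So $A'$ is good with the parameters \eqref{eq:plain}, where $\gamma$ is replaced by $\gamma'$.

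\medskip\noindent\underline{Case 3: hairs are used.}
Define
\[
g_k=\frac{\theta(hp/2)^k}{4L^2}\qquad\text{and}\qquad y_k=\frac{\pi R}K\cdot\frac{(R/2)^k}{4L^2},
\]
and take the least $k$ with $Ry_k\ge3L^4$. The rule for choosing the step gives $k\ge1$, and $y_0\ge1/K$ gives $k\le L$. By minimality, $y_k\le3L^4/2$. Set $\pi'=\min(1,y_k)/3$. Then $R\pi'\ge L^4$ and $\pi'\ge y_k/(5L^4)$. By \eqref{eq:facts},
\[
g_k\Big(\frac{\pi'}\pi\Big)^t\ge\theta\Big(\frac RK\Big)^t\,\frac{(hpR^t/4)^k}{80L^8}\ge2 .
\]
In particular $g_kN\ge2h$. Since $1-e^{-pN}\ge pN/(2L^2)$, the bound \eqref{eq:a} gives $N'\ge g_kN$. So the potential at least doubles.

Next, $(hp/R)^kdN/\pi=g_kN/y_k$ and $(hp/R)^k\theta\le g_k$. Thus \eqref{eq:b} and \eqref{eq:c} give
\[
|A'|\le N'(2+1/y_k)\le N'/\pi',\qquad|A'\cap\cC'|\le\frac{N'}{K\pi'}+\Big(\omega+\frac{L^2}h\Big)N' .
\]
Again \eqref{eq:inv} is preserved. This completes the induction, and the process stops within $5L/\epsilon+1\le L^2$ steps.

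\subsection{The final test}

In all cases, the last set $A_j$ is $(\pi_j,\omega_j)$-good with $R\pi_j\ge\gamma'L^4$ and $\omega_j\le n^{-\epsilon/2}$. Put
\[
\mu=pN_j\ge\mu_*\ge\eta^2,\qquad\Gamma=\Big(\frac1{R\pi_j}+\omega_j\Big)^{-1}\ge L .
\]
We claim that
\begin{equation}\label{eq:gamma}
L/\log\Gamma\le C_\epsilon\sqrt\mu .
\end{equation}
If $\theta\ge L^5$, this holds because $\mu\ge L^2$. Suppose that $\theta<L^5$. No hair was used, so $hd^j\ge N_j\ge s/L^3$, and hence $d^j\ge n^{\epsilon/2}$. By \eqref{eq:facts}, $d\le\theta^{1+1/t}\le\theta^{2/\epsilon}$. Therefore $j\ge\epsilon^2L/(4\log\theta)$. By \eqref{eq:nohair},
\[
R\pi_j\ge\gamma'\pi_{j-1}R^2/K\ge2(1+\epsilon/4)^j .
\]
Since $\theta\ge1+\epsilon/2$, we obtain $\log\Gamma\ge c_\epsilon L/\log\theta$. Now \eqref{eq:gamma} follows from $\log\theta\le\min(2\sqrt\theta,L)\le2\sqrt{\mu_*}/\eta$.

Choose $J=\lceil\max(\mu/2,\,20L/\log\Gamma)\rceil$. The edges between $A_j$ and $V_2$ have not been examined. By \eqref{eq:noise}, a non-member has at most $\mu/\Gamma$ neighbours in $A_j$ in expectation. It therefore passes with probability at most
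\[
\Big(\frac{e\mu}{\Gamma J}\Big)^J\le\Gamma^{-J/2}\le n^{-10}.
\]
For a member, the number of neighbours in $A_j$ dominates a $\mathrm{Bin}(N_j,p)$ variable, whose mean is $\mu$. If $\mu$ exceeds a large constant depending on $\epsilon$, then $J=\lceil\mu/2\rceil$ by \eqref{eq:gamma}, and Chebyshev's inequality shows that the member passes with probability at least $1/2$. Otherwise $\eta^2\le\mu\le C_\epsilon$ and $J\le C_\epsilon$. Since $p=o(1)$, Poisson approximation then shows that the member passes with probability at least $c_\epsilon$.

The members of $V_2$ pass independently, and there are at least $\eta s/2$ of them. So at least $c_\epsilon s$ pass, with probability at least $1-n^{-10}$. All the failure probabilities add up to less than $n^{-3}$. \qed

\section{Proofs of Corollaries~\ref{cor:dense} and~\ref{cor:sparse}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
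Choose $t$ with $D_t=n^\delta$. Then $1+t=(1-\delta)/\chi+O(1/\log n)$, so $t$ stays in a compact subset of $(0,1)$.

At $\lambda=\lambda_\delta$, we have $\lambda=o(1)$ and $q_+\sim q$. If $\delta\le\alpha$, then $p\asymp\lambda$ and $S_t\asymp n^\delta q(\lambda/q)^{1+t}\asymp1$. If $\delta>\alpha$, then $p\sim q$ and $S_t\asymp n^\delta\lambda^2/q=1$. In both cases $Kq_+/p$ is at least a positive power of $n$, because $\alpha<1$. The same is then true of $S_0=S_t(Kq_+/p)^t$.

For fixed $n,K,q,t$, both $S_t/\lambda$ and $S_0$ increase with $\lambda$. If $\lambda\le c\lambda_\delta$, we thus have $S_t=O(c)$. For small $c$, Theorem~\ref{thm:lower} applies with $\epsilon=1/2$ and $D=D_t$. If $\lambda\ge C\lambda_\delta$ with $C$ large, then $S_t\ge2$ and $S_0\gg\log n$, and Theorem~\ref{thm:upper} gives exact recovery.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Here $q_+=d/n$ and $p\sim\lambda=d\rho K/n\to0$, so $S_t\to d\rho^{1+t}$ for each fixed $t$. This limit is strictly decreasing in $t$ and equals one at $t^*=\log(d)/\log(1/\rho)-1$. The assumptions give $t^*\in(0,1)$ and $D_{t^*}\asymp n^{\delta^*}$ with $\delta^*>0$. For $\delta<\delta^*$, apply Theorem~\ref{thm:lower} with a fixed $t>t^*$ close to $t^*$. For $\delta>\delta^*$, apply Theorem~\ref{thm:upper} with a fixed $t<t^*$ close to $t^*$.
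\end{proof}

\end{document}
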